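# Waiting for a transition that does not exist: long explorations in average reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms go through periods of sub-optimal play that get longer with time. Boone and Gaujal (2025) trace them to the doubling trick and shorten them with the Vanishing Multiplicative rule (VM), assuming that the support of the kernel is known. We ask whether lazy episodes are the only cause of long explorations. They are not: an optimistic learner may stay where it has finished exploring, waiting for a non-existent transition to carry it back. One such transition in the prior makes the regret of exploration of `KLUCRL` linear under every no-regret episode rule. With no prior at all, `KLUCRL` with (VM) infinitely often plays the same bad action Ω(log t) times in a row on a four-state model. We then give a repair that leaves Extended Value Iteration unchanged and has bounded regret of exploration without knowledge of the support.

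## 1. Introduction

`UCRL2` (Auer et al., 2009) and `KLUCRL` (Filippi et al., 2010) compute an optimistic policy by Extended Value Iteration (`EVI`) and keep it until some visit count doubles. Their regret therefore comes in bursts of growing size. Boone and Gaujal (2023) introduced the **regret of exploration** to measure these bursts. Boone and Gaujal (2025), hereafter [BG], reduced it from Ω(T) to O(log T) by ending episodes earlier. Their theorem needs an *interior assumption*, which gives the learner the support of the kernel. They conjecture that removing it requires substantial changes to `EVI`.

Behind this conjecture lies a more basic question. *If the policy is refreshed as often as one likes, can optimism itself produce bursts as large as those of the doubling trick?*

It can, through the way back from an exploration. When the learner has just rejected a sub-optimal loop, that loop still looks almost optimal, so staying on it looks almost free. If a transition from the loop to the optimal class is plausible, waiting for it looks cheaper than taking the real road. Waiting only becomes unattractive once the visit count of the loop has grown by a constant factor. The loop is then over-sampled and left alone for a long time, and the scenario repeats at a larger scale.

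**Contribution.**

- One spurious transition in the prior makes the regret of exploration linear, whatever the episode rule (Theorem 1). This confirms the conjecture of [BG] for learners that only play the output of `EVI`.
- Without any prior, `KLUCRL` with (VM) has bursts of length Θ(log t), the order of its entire regret (Theorem 2).
- A few random actions at well-chosen times remove the need for the interior assumption. The regret of exploration becomes O(1), and bursts cost O(log log t) almost surely (Theorem 3).

Optimism about unobserved transitions has been studied before. Fruit et al. (2018) address the linear regret that it causes when some states are unreachable, and Bourel et al. (2020) restrict optimistic supports to tighten regret bounds. Our models are communicating and the regret stays logarithmic; the issue is its distribution over time. In bandits, Boone (2023) shows that index policies have unbounded bursts caused by lucky reward streaks. The bursts below occur with accurate estimates. The proof of Theorem 3 builds on two ideas of [BG], *coherence* and the *shrinking effect*, which we re-derive without their support assumption.

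## 2. Preliminaries

### 2.1 Markov decision processes in average reward

A model $M$ has finite state and pair spaces $\mathcal S,\mathcal Z$, a kernel $p$, and Bernoulli rewards with means $r(z)\in(0,1)$. It is communicating, with diameter $D$, optimal gain $g^*$ and optimal bias $h^*$. The Bellman gaps and the pseudo-regret are
$$\Delta^*(s,a)=g^*+h^*(s)-r(s,a)-p(s,a)h^*,\qquad \Delta(t,t')=\sum_{j=t}^{t'}\Delta^*(Z_j).$$
We write $N_z(t)$ for the number of plays of $z$ before $t$, and identify a policy with its set of pairs.

All models are **non-degenerate**: the pairs of zero gap form a single policy, and this policy is unichain. Its recurrent class is $\mathcal Z^{**}$, with states $\mathcal S^*$, and we set $\mathcal Y=\mathcal Z\setminus\mathcal Z^{**}$. No other recurrent class of any policy has gain $g^*$.

### 2.2 `KLUCRL` and its priors

The prior is a family of sets $\mathcal S_z\supseteq\operatorname{supp}p(z)$, and all rewards are unknown. A transition from $z$ to a state of $\mathcal S_z\setminus\operatorname{supp}p(z)$ is a **phantom**. The interior assumption of [BG] says that there is no phantom. Having *no prior* means $\mathcal S_z=\mathcal S$.

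Let $\ell_t=\log(2et)$, called the *level*. A reward $u$ and a law $p'$ on $\mathcal S_z$ are **plausible** for $z$ at time $t$ if
$$N_z(t)\,\mathrm{kl}(\hat r_z(t),u)\le\ell_t,\qquad N_z(t)\,\mathrm{KL}(\hat p_z(t)\|p')\le|\mathcal S|\ell_t .$$
The largest plausible reward is $U_z(t)$.

As in [BG], `EVI` is taken to be exact. At the start $t_k$ of episode $k$, it returns $\tilde g,\tilde h$, a policy $\pi_k$ and a plausible kernel $\tilde p$ such that
$$\tilde g+\tilde h(s)\ge U_z(t_k)+p'\tilde h\quad\text{for all }z=(s,a)\text{ and all plausible }p',\tag{1}$$
with equality for $z\in\pi_k$ and $p'=\tilde p_z$. Ties are broken arbitrarily. When $M$ is plausible, $\tilde g\ge g^*$ and $\mathrm{sp}(\tilde h)\le D$ ([BG], Appendix B.1).

Given $f:\mathbf N\to(0,1]$, the rule (VM) ends episode $k$ at the first $t$ such that
$$N_z(t)>(1+f(t_k))\max\{1,N_z(t_k)\}\quad\text{for }z=(S_t,\pi_k(S_t)).\tag{VM}$$
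It can only fire at a state already visited during the episode.

### 2.3 The regret of exploration

The start of an episode is an **exploration time** if, from the current state, the previous policy has gain $g^*$ and the new one can reach a pair of positive gap. When these times form an infinite sequence $(\tau_i)$,
$$\mathrm{RegExp}(T)=\limsup_{i\to\infty}\mathbf E[\Delta(\tau_i,\tau_i+T)].$$

### 2.4 Four elementary facts

First, $M$ is almost surely plausible at all large times. This follows from $\mathrm{KL}\le\chi^2$ and the law of the iterated logarithm.

Second, averaging (1) against a stationary law $\mu$ of a policy $\pi$ under a kernel $p'$ gives
$$\tilde g\ge\sum_z\mu_zU_z\ \text{ if $p'$ is plausible},\qquad \tilde g=\sum_z\mu_z\big(U_z+(\tilde p_z-p'_z)\tilde h\big)\ \text{ if }\pi=\pi_k.\tag{2}$$

Third, take a sample with empirical law $m$ and statistic $\Lambda(\nu)=N\,\mathrm{KL}(m\|\nu)$. Append observations $y_1,\dots,y_n$ to obtain $m'$ and $\Lambda'$. Since empirical laws maximize the likelihood,
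$$\sum_j\log\frac{m(y_j)}{\nu(y_j)}\le\Lambda'(\nu)-\Lambda(\nu)\le\sum_j\log\frac{m'(y_j)}{\nu(y_j)}.\tag{3}$$

Fourth, let $u>m$ solve $N\,\mathrm{kl}(m,u)=\lambda$ for a Bernoulli sample with $n_0$ zeros and $n_1$ ones. Implicit differentiation gives
$$\frac{\partial u}{\partial\lambda}=\omega:=\frac{u(1-u)}{N(u-m)},\qquad\frac{\partial u}{\partial n_0}=-\omega\log\frac{1-m}{1-u},\qquad\frac{\partial u}{\partial n_1}=\omega\log\frac um.\tag{4}$$

## 3. Long explorations that episodes do not cause

Both models of this section contain a deterministic loop `wait` of mean reward $1/2$. Put $x=N_{\tt wait}/\ell$. If $N_{\tt wait}\to\infty$, its optimistic reward is $u(x)+o(1)$, and the largest plausible probability of leaving through a phantom is $q(x)$, where
$$u(x)=\tfrac12\Big(1+\sqrt{1-e^{-2/x}}\Big),\qquad q(x)=1-e^{-|\mathcal S|/x}.$$
Both functions are decreasing.

### 3.1 One phantom leads to linear regret of exploration

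The model $M_1$ has states $o,v,w$.

| Pair | From | To | Mean reward |
|---|---|---|---|
| `stay` | $o$ | $o$ w.p. 0.9, $v$ w.p. 0.1 | 0.98 |
| `back` | $v$ | $o$ | 0.1 |
| `go` | $o$ | $w$ | 0.5 |
| `wait` | $w$ | $w$ | 0.5 |
| `exit` | $w$ | $v$ | 0.5 |

It is non-degenerate, with $\mathcal Z^{**}=\{\texttt{stay},\texttt{back}\}$, $g^*=0.9$ and $\Delta^*(\texttt{wait})=0.4$. The prior gives every support exactly, except that $\mathcal S_{\tt wait}=\{w,o\}$.

> **Theorem 1.** Run `KLUCRL` on $M_1$ with any episode rule such that, almost surely, there are infinitely many episodes and $\Delta(1,T)=o(T)$.
> 1. Almost surely, $w$ is entered infinitely often. Every late enough entry, at time $t$, is followed by at least $5\log t$ consecutive plays of `wait`, which more than double its visit count.
> 2. $\mathrm{RegExp}(T)\ge(T-1)/3$ for all $T$.

Every rule (VM) satisfies the hypotheses, by Lemma 5 below. Without the phantom, Theorem 7 of [BG] gives $\mathrm{RegExp}(T)=O(\log T)$ on the same model when $f=o(1/\log t)$.

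**Proof.** All statements hold almost surely at large times. The pairs `go`, `wait` and `exit` are played $o(t)$ times, so `stay` and `back` are played linearly often. Hence $U_{\tt back}\to0.1$, and the largest plausible gain $G(t)$ of the class $\mathcal Z^{**}$ tends to $0.9$.

If $\pi_k$ contains `stay`, then $\tilde g=G(t_k)$. No $\pi_k$ contains both `go` and `exit`, since this would give $\tilde g\le(2+U_{\tt back})/3<0.9$.

If $N_{\tt wait}$ were bounded, then $\tilde g\ge U_{\tt wait}\to1$. All late policies would then contain `go` and `wait`, a contradiction. So $N_{\tt wait}\to\infty$. Since the regret is sublinear, $w$ is entered and left infinitely often.

(**STEP 1**) *If $\pi_k$ contains `go`, then $x\le4$ at time $t_k$.*

The policy also contains `wait`. Equality in (1) at $o$ gives $\tilde h(o)-\tilde h(w)\le1-\tilde g\le0.1$. Equality at $w$ then gives
$$0.9\le\tilde g\le u(x)+0.1\,q(x)+o(1).$$
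But $u(4)+0.1\,q(4)<0.87$.

(**STEP 2**) *If $\pi_k$ contains `exit`, then $x\ge9$ at time $t_k$.*

The policy also contains `stay`, so $\tilde g=0.9+o(1)$. The equalities at $w$ and $v$ give
$$\tilde h(o)-\tilde h(w)=2\tilde g-U_{\tt exit}-U_{\tt back}\ge0.7-o(1).$$
Applying (1) to `wait` with the phantom gives $\tilde g\ge u(x)+0.7\,q(x)-o(1)$. But $u(9)+0.7\,q(9)>0.92$.

An episode that plays `go` has not played `wait` before. So $N_{\tt wait}\le4\ell$ when the learner enters $w$, and $N_{\tt wait}\ge9\ell$ when it leaves. This is assertion 1.

(**STEP 3**) *Exploration times lead to $w$ with probability at least $0.9-o(1)$.*

A policy with `exit` and `stay` is gain optimal, so every return to $w$ is preceded by a new exploration time. At a late exploration time $\tau$ the state is not $w$, because the previous policy would contain `go` or `wait`. So $S_\tau\in\{o,v\}$ and the new policy contains `go` and `wait`. If $S_\tau=o$, then `go` is played at once.

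Suppose that $S_\tau=v$. Let $G'(t)$ be the largest plausible gain of the policy with `go` and `wait`. Then $G'(\tau+1)\ge G'(\tau)\ge G(\tau)$. With probability $0.9$ the reward at time $\tau$ is zero. By (4), this lowers $U_{\tt back}$ by $\Omega(1/\tau)$, whereas the change of level moves the confidence bounds of the optimal pairs by $o(1/\tau)$. Hence $G(\tau+1)<G(\tau)\le G'(\tau+1)$. So `go` is played at time $\tau+1$, whether or not the policy is recomputed.

In both cases, assertion 1 gives $\Delta(\tau,\tau+T)\ge0.4(T-1)$. Therefore $\mathrm{RegExp}(T)\ge0.36(T-1)$. ∎

### 3.2 Long explorations without prior information

Without a prior, every pair could be a rewarding self-loop and must be tried Ω(log t) times. The learner then passes through $w$ regularly, and might spread its waiting over many visits. The model $M_2$, with states $o,w,a,b$ and a small parameter $\gamma>0$, prevents this.

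| Pair | From | To | Mean reward |
|---|---|---|---|
| `loop` | $o$ | $o$ | $g:=0.75+\gamma$ |
| `go` | $o$ | $w$ | 0.1 |
| `wait` | $w$ | $w$ | 0.5 |
| `pass` | $w$ | $a$ | 0.95 |
| $\texttt{spin}_a$ | $a$ | uniform on $\{a,b\}$ | 0.7 |
| $\texttt{spin}_b$ | $b$ | uniform on $\{a,b\}$ | 0.8 |
| `exit` | $b$ | $o$ | 0.1 |

It is non-degenerate, with $\mathcal Z^{**}=\{\texttt{loop}\}$. The pairs of positive gap are `go`, `wait` and $\texttt{spin}_b$.

> **Theorem 2.** Let $\gamma$ be small enough. Run `KLUCRL` on $M_2$ with no prior and with (VM), for any $f=o(1/\log t)$. Almost surely, there are infinitely many times $t$ from which `wait` is played at least $11\log t$ times in a row.

The order is the largest possible, since only $O(\log t)$ sub-optimal steps occur before time $t$ (Lemma 5).

**Outline of the proof.** The class $\{a,b\}$ is nearly optimal, so it is explored in many short trips, which keep the real road well estimated. On these trips the learner crosses $w$ on its way out, when it has no reason to wait. It needs to go home from $w$ only after exploring `wait` itself, and then the mechanism of Theorem 1 applies. The proof is in Appendix B.

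## 4. Bounded regret of exploration without the interior assumption

In both examples, the learner can see that its plan relies on a transition it has never observed. Call $z\in\pi_k$ **doubtful** if $N_z(t_k)\le\ell_{t_k}^2$ and $\tilde p_z$ charges a state that had not been observed after $z$ by time $t_k$. We add a random walk rule.

> **(RW)** When episode $k$ ends, check whether $\pi_k$ can reach a doubtful pair from the current state, through transitions observed before $t_k$. If so, and if fewer than $\ell_{t_k}^2$ walks have been made, play $|\mathcal S|$ uniformly random actions before calling `EVI` again.

In the definition of exploration times, a walk counts as an episode with the uniform policy. Blocks of random actions are a familiar device; see for instance Dabney et al. (2021). What matters here is the trigger.

> **Theorem 3.** Let $M$ be communicating and non-degenerate, with any prior $(\mathcal S_z)$. Run `KLUCRL` with (VM) for $f=o(1/\log t)$, and with (RW).
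> 1. *Total regret:* almost surely, $\Delta(1,T)=O(\log T)$.
> 2. *Largest bursts:* almost surely, $\Delta(t,t+\sqrt t)=O(\log\log t)$.
> 3. *Regret of exploration:* $\sup_T\mathrm{RegExp}(T)<\infty$, provided that there are almost surely infinitely many exploration times.

**Comment 1.** On every run, the walks take at most $|\mathcal S|\lceil\ell_T^2\rceil$ of the first $T$ steps.

**Comment 2.** Under the interior assumption, (RW) almost surely fires finitely often. Indeed, infinitely many walks would reveal every transition, after which no pair is doubtful.

**Outline of the proof.** A coherence lemma charges sub-optimal play to the visits of a set of flagged pairs (Section 4.1). Flagging under-sampled pairs gives the visit rates (Section 4.2). Flagging the pairs whose confidence regions have not yet shrunk (Section 4.3) gives the local bounds (Section 4.4).

### 4.1 Coherence

A **round** is an `EVI` episode together with the walk that follows it, if any. A step is **settled** if it lies in an `EVI` episode with $\pi_k\supseteq\mathcal Z^{**}$ and its state is in $\mathcal S^*$. Every play of a pair of $\mathcal Y$ is unsettled. A round is **active** if it contains an unsettled step.

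The next two lemmas hold for any $f$, with or without (RW). They are proved in Appendix A.

**Lemma 4 (Coherence).** *Consider the rounds that follow a stopping time. Suppose that a set of flagged pairs is chosen at the start of each round, so that:*

- *(C1) every recurrent class of $\pi_k$ in $M$ other than $\mathcal Z^{**}$ either contains a flagged pair, or triggers a walk if the episode ends in it;*
- *(C2) if $\pi_k\not\supseteq\mathcal Z^{**}$, then some pair is flagged.*

*In the first $n$ rounds, let $H_n$ count the plays of flagged pairs, and let $J_n$ count the walks that directly follow a settled step. Then, for all $n$, at most $C(1+H_n+J_n+\xi)$ of these rounds are active. Here $C$ depends only on $M$, and $\mathbf P(\xi>y)\le2e^{-y}$.*

### 4.2 Visit rates

**Lemma 5.** *There is a constant $\kappa$ such that, almost surely, for all large $t$, at most $\kappa\ell_t$ steps before $t$ are unsettled. Moreover, $N_z(t)/t$ has a positive limit for every $z\in\mathcal Z^{**}$.*

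This proves assertion 1 of Theorem 3. With (2) and Pinsker's inequality, it also gives
$$\pi_k\supseteq\mathcal Z^{**}\ \Longrightarrow\ \tilde g\le g^*+O\big(\sqrt{\ell_{t_k}/t_k}\big).\tag{5}$$

If $f=o(1/\log t)$, then $f(t)N_z(t)\to0$ on $\mathcal Y$. In addition, an `EVI` episode lasts at most $f(t_k)t_k+3|\mathcal Z|$ steps. So, in late `EVI` episodes,
$$\text{each pair of $\mathcal Y$ is played at most once, and $\ell$ increases by }o(1).\tag{6}$$

### 4.3 The shrinking effect

Fix an exploration time $\tau=\tau_i$, and let $\sigma$ be the start of the preceding episode. The uniform policy is not gain optimal. So this is an `EVI` episode, and its policy contains $\mathcal Z^{**}$.

Call $z\in\mathcal Y$ **ripe** at time $t\ge\tau$ if two conditions hold:

- it has been played at least $n_*$ times since $\tau$;
- the empirical reward and transition laws of these plays are at least $(1-\varepsilon)$ times the true laws, coordinate-wise.

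**Lemma 6.** *There are $\varepsilon,n_*$ depending only on $M$ such that the following holds almost surely for all large $i$. If $z$ is ripe at $t\in[\tau,\tau+2\sqrt\tau]$, then every kernel plausible for $z$ at $t$ is plausible at $\sigma$, and $U_z(t)\le U_z(\sigma)-\tau^{-1/4}$.*

**Proof.** For large $i$, only pairs played infinitely often can be ripe, and their empirical laws converge. Let $p_{\min}$ be the smallest positive probability of a transition or reward outcome, and $L=\log(2/p_{\min})$. Choose
$$3\varepsilon\le\min\Big\{\frac12,\frac1{8\kappa L}\Big\},\qquad n_*\ge\max\Big\{\frac1\varepsilon,16\kappa\Big\}.$$

Consider either the reward data or the transition data of $z$. Let $m,\Lambda$ be the empirical law and statistic at time $\sigma$, and $\Lambda'$ the statistic at time $t$. By (6), at most one sample of $z$ is taken in $[\sigma,\tau)$. So the $n\ge n_*$ samples taken since $\sigma$ have empirical law at least $(1-3\varepsilon)m$.

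Let $\nu$ be plausible at time $t$. On the true support, $\log(m/\nu)+L\ge0$. Hence (3) gives
$$\Lambda'(\nu)-\Lambda(\nu)\ge n\big[(1-3\varepsilon)\mathrm{KL}(m\|\nu)-3\varepsilon L\big].$$
Suppose that $\Lambda(\nu)$ exceeds the plausibility threshold at time $\sigma$ minus one. Since $N_z(\sigma)\le\kappa\ell_\sigma$, we have $\mathrm{KL}(m\|\nu)\ge1/(2\kappa)$. The right-hand side is then at least $n/(8\kappa)\ge2$. The threshold has increased by $o(1)$ between $\sigma$ and $t$, so $\nu$ is not plausible at $t$, a contradiction.

Thus $\nu$ is plausible at $\sigma$ with slack at least one, which proves the claim on kernels. For rewards, the slope of $\Lambda$ between $\hat r_z(\sigma)$ and $U_z(\sigma)$ is at most $N_z(\sigma)/(1-U_z(\sigma))$. Therefore
$$U_z(\sigma)-U_z(t)\ge\frac{1-U_z(\sigma)}{\kappa\ell_\sigma}.$$
Finally,
$$(1-\hat r_z(\sigma))\log\frac1{1-U_z(\sigma)}\le\frac{\ell_\sigma}{N_z(\sigma)}+\log2=o(\ell_\sigma),$$
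so $1-U_z(\sigma)=\tau^{-o(1)}$. ∎

### 4.4 Proof of Theorem 3, assertions 2 and 3

In each round after $\tau$, flag the pairs of $\mathcal Y$ that are not ripe. If this choice violates (C1) or (C2), flag all pairs instead, so that Lemma 4 always applies. Steps 1 and 2 show that, almost surely for large $i$, this fallback is not used when $t_k\le\tau+2\sqrt\tau$.

For such a round, define a kernel $p'$ on the pairs of $\pi_k$ by $p'=\tilde p$ on $\mathcal Y$ and $p'=p$ on $\mathcal Z^{**}$.

(**STEP 1**) *A recurrent class $K$ of $\pi_k$ under $p'$ whose pairs in $\mathcal Y$ are all ripe equals $\mathcal Z^{**}$.*

Suppose not, and let $\mu$ be the stationary law of $K$. The class $\mathcal Z^{**}$ is closed and irreducible under $p$, so $K$ cannot contain all of it. From any optimal pair of $K$, the chain therefore meets $\mathcal Y$ within $|\mathcal S|$ steps with probability at least $p_{\min}^{|\mathcal S|}$. Thus $\mu(\mathcal Y)\ge c>0$, with $c$ depending only on $M$.

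By Lemma 6, $p'$ is plausible on $K$ at time $\sigma$. On optimal pairs, plausible parameters are within $O(\sqrt{\ell_\tau/\tau})$ of the truth. Using (2) at times $\sigma$ and $t_k$,
$$\begin{aligned}\tilde g(\sigma)\ \ge\ \sum_z\mu_zU_z(\sigma)&\ \ge\ \sum_z\mu_zU_z(t_k)+c\tau^{-1/4}-O\big(\sqrt{\ell_\tau/\tau}\big)\\&\ \ge\ g^*+c\tau^{-1/4}-O\big(\sqrt{\ell_\tau/\tau}\big).\end{aligned}$$
This contradicts (5).

(**STEP 2**) *Conditions (C1) and (C2) hold.*

If no pair is flagged, apply Step 1 to any recurrent class under $p'$. This gives (C2).

Let $K\ne\mathcal Z^{**}$ be a recurrent class of $\pi_k$ in $M$ with no flagged pair. By Step 1, $K$ is not closed under $p'$. So $\tilde p_z$ charges a phantom for some $z\in K\cap\mathcal Y$. This pair is doubtful, because $N_z\le\kappa\ell\le\ell^2$.

Every pair of $K$ is optimal or ripe, so for large $i$ all transitions of $K$ have been observed. By Lemma 5, the budget of walks is not exhausted. Ending the episode in $K$ therefore triggers a walk, which gives (C1).

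(**STEP 3**) *Conclusion.*

The samples of each pair after the stopping time $\tau_i$ can be realized as an infinite i.i.d. sequence. Let $B_i$ count the couples $(z,n)$ such that $z\in\mathcal Y$ is not ripe after $n$ of these samples. By Hoeffding's inequality, $B_i$ has exponential tails, uniformly in $i$.

By (6), a pair of $\mathcal Y$ is played at most $|\mathcal S|+1$ times per round. So each active round costs a bounded regret. Moreover, the rounds that start in the window contain at most $(|\mathcal S|+1)B_i$ plays of flagged pairs. No late walk follows a settled step, since optimal pairs are eventually not doubtful.

Lemma 4 thus provides variables $X_i=C'(1+B_i+\xi_i)$, with uniformly exponential tails, such that almost surely
$$\Delta(\tau_i,\tau_i+2\sqrt{\tau_i})\le X_i\quad\text{for all large }i.\tag{7}$$
For fixed $T$, the variable $\Delta(\tau_i,\tau_i+T)$ is bounded. Hence (7) gives $\mathrm{RegExp}(T)\le\sup_i\mathbf E[X_i]$, which is assertion 3.

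By the Borel–Cantelli lemma, $X_i=O(\log i)$. Exploration times are unsettled, so $i=O(\log\tau_i)$. The first unsettled step of $[t,t+\sqrt t]$, if there is one, belongs to a maximal unsettled stretch. This stretch begins at an exploration time $\tau_i\ge t-\kappa\ell_t$. Then $\Delta(t,t+\sqrt t)\le X_i=O(\log\log t)$, which is assertion 2. ∎

## 5. Beyond these guarantees

Theorem 2 concerns individual runs. It does not imply a linear regret of exploration, because $\mathrm{RegExp}$ averages over runs at a fixed index $i$, and the indices of the long explorations are random. Whether unmodified `KLUCRL` with (VM) can have linear $\mathrm{RegExp}$ when it has no prior at all remains open. The guarantees of Theorem 3 are asymptotic, and the constants given by the proof are exponential in $|\mathcal S|$.

## Appendix A. Coherence and visit rates: Proofs of Lemmas 4 and 5

**Lemma 7.** *Let $A_j\in\mathcal F_j$ be trials and $A'_j\in\mathcal F_{j+1}$ successes, with $A'_j\subseteq A_j$ and $\mathbf P(A'_j\mid\mathcal F_j)\ge\rho\mathbf 1_{A_j}$. There is $\xi\ge0$ with $\mathbf P(\xi>y)\le e^{-y}$ such that, for all $n$,*
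$$\sum_{j\le n}\mathbf 1_{A_j}\le\frac2\rho\Big(\sum_{j\le n}\mathbf 1_{A'_j}+\xi\Big).$$

**Proof.** Since $1-\rho(1-1/e)\le e^{-\rho/2}$, the process $\exp\sum_{j\le n}(\frac\rho2\mathbf 1_{A_j}-\mathbf 1_{A'_j})$ is a supermartingale. Apply Ville's inequality. ∎

**Proof of Lemma 4.** Any pair that $\pi_k$ can reach from $S_{t_k}$ is reachable along a path without repeated states, and (VM) cannot fire on such a path. That pair is therefore played during the episode with probability at least $p_{\min}^{|\mathcal S|}$. A walk plays any prescribed pair with probability at least $(p_{\min}/|\mathcal Z|)^{|\mathcal S|}$, and ends in $\mathcal S^*$ with at least the same probability. Let $\rho$ be the product of these two constants.

Call a round *leaving* if it starts in $\mathcal S^*$ with $\pi_k\not\supseteq\mathcal Z^{**}$, and *away* if it starts outside $\mathcal S^*$. Every other active round is counted by $J_n$.

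In a leaving round, pick a reachable recurrent class. By (C1) and (C2), either it contains a flagged pair, or it triggers a walk and a flagged pair exists elsewhere. So a flagged pair is played with probability at least $\rho$. By Lemma 7, there are at most $\frac2\rho(H_n+\xi_1)$ leaving rounds.

In an away round, the same reasoning shows that one of the following happens with probability at least $\rho$:

- a flagged pair is played;
- a walk follows a settled step;
- the next round starts in $\mathcal S^*$.

Between two occurrences of the last event lies a leaving round or a round counted by $J_n$. A second use of Lemma 7 bounds the number of away rounds. Take $\xi=\max(\xi_1,\xi_2)$. ∎

**Proof of Lemma 5.** If $M$ is not plausible at $t_k$, flag all pairs. Otherwise, flag those with $N_z(t_k)<K_0\ell_{t_k}$. By (2) and Pinsker's inequality, a recurrent class without flagged pairs has gain at least $g^*-O(K_0^{-1/2})$. For $K_0$ large it must be $\mathcal Z^{**}$, so (C1) and (C2) hold.

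A round raises a count $N$ to at most $2N+3+|\mathcal S|$. So the rounds started by time $t$ contain at most $2K_0|\mathcal Z|\ell_t+O(1)$ plays of flagged pairs, almost surely.

To pass from rounds to steps, cut each `EVI` episode into blocks of $|\mathcal S|$ steps, the last possibly shorter. Consider a block whose first step is unsettled. With probability at least $p_{\min}^{|\mathcal S|}$, it contains a flagged play, contains a settled step, or is the last of its episode. The last two events occur at most once each per active round. Each walk also belongs to an active round. By Lemmas 7 and 4, the number of unsettled steps before $t$ is at most $C(\ell_t+J)+O(1)$, where $C$ is deterministic and $J$ counts the walks that follow a settled step.

The budget gives $J\le\lceil\ell_t^2\rceil$, so $o(t)$ steps are unsettled. By the martingale law of large numbers, every limit point of $(N_z(t)/t)_z$ is an invariant probability measure. It is supported on $\mathcal Z^{**}$, hence is the stationary law of that class. In particular, optimal pairs are eventually not doubtful. So $J=O(1)$, and the logarithmic bound follows. ∎

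## Appendix B. Long explorations without prior: Proof of Theorem 2

All statements hold almost surely at large times. The letter $C$ denotes numerical constants, independent of $\gamma$; note that $D$ is such a constant. Let $s(t)$ be the start of the episode containing the last play of `loop` before $t$. By Lemma 5, (5) and (6),
$$\ell_t-\ell_{s(t)}\to0,\qquad\tilde g(s(t))\le g+o(1/\ell_t).\tag{8}$$

(**STEP 1**) *First estimates.*

By (2) and (8), at time $s(t)$ both $U_{\tt wait}$ and $\frac12(U_{{\tt spin}_a}+U_{{\tt spin}_b})$ are at most $g+o(1)$. So these three pairs are played infinitely often, and $U_{\tt wait}(t)\le g+o(1)$ at all times.

Each spin pair has $U_z-r(z)\le2\gamma+o(1)$ at time $s(t)$, hence $N_z(t)\ge\ell_t/(C\gamma^2)$. Its plausible parameters are thus within $C\gamma$ of the truth. A policy containing `wait` satisfies $g\le U_{\tt wait}+Dq(x)$, so $N_{\tt wait}(t)\le C\ell_t$.

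Let $G_t(\lambda)$ be the largest gain of the two spin pairs, over rewards and kernels *supported on $\{a,b\}$* that are plausible for the data of time $t$ at level $\lambda$. For $\ell_t/2\le\lambda\le C\ell_t$,
$$G_t(\lambda)=\frac{(1-u_4)u_1+u_3u_2}{1-u_4+u_3},$$
where $u_1,\dots,u_4$ are the Bernoulli upper bounds on $r(\texttt{spin}_a)$, $r(\texttt{spin}_b)$, $p(b|\texttt{spin}_a)$ and $p(b|\texttt{spin}_b)$. All four partial derivatives are positive near the truth.

The spin counts are of exact order $\ell_t$. So (4) gives the following in this range, with deterministic constants that may depend on $\gamma$:

- (G1) $\partial G_t/\partial\lambda=\Theta(1/\ell_t)$.
- (G2) One spin sample changes $G_t(\lambda)$ by $O(1/\ell_t)$.
- (G3) A play of $\texttt{spin}_a$ with reward $0$ and next state $a$ lowers $G_t(\lambda)$ by $\Omega(1/\ell_t)$.

Let $V(t)=N_{\tt wait}(t)\,\mathrm{kl}(\hat r_{\tt wait}(t),g)$ be the level at which $U_{\tt wait}$ reaches $g$. By (2), (4) and (8), for $s=s(t)$,
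$$G_s(\ell_s)\le g+o(1/\ell_s),\qquad V(s)\ge\ell_s-o(1).\tag{9}$$

(**STEP 2**) *If $\pi_k$ contains $\texttt{spin}_b$, then $\{a,b\}$ is closed under $\tilde p$, and $G_{t_k}(\ell_{t_k})\ge g$.*

This is an instance of an observation of Filippi et al. (2010): a KL-optimistic kernel need not charge unobserved states. The equalities in (1) give $\tilde h(b)-\tilde h(a)\ge0.1-C\gamma\ge0.09$.

Suppose that the optimistic kernel of a spin pair charges some $y\notin\{a,b\}$. With $K=20D$ and $\eta$ small, remove mass $\eta$ from $y$ and $(K-1)\eta$ from $a$, and add $K\eta$ to $b$. The value $\tilde p\tilde h$ increases by at least $\eta(0.09K-D)>0$. The derivative of $\mathrm{KL}(\hat p\|\cdot)$ in this direction is
$$(K-1)\frac{\hat p(a)}{\tilde p(a)}-K\frac{\hat p(b)}{\tilde p(b)}\le-1+C\gamma<0.$$
So the new kernel is plausible, which contradicts (1). The class is therefore closed under $\tilde p$, and its optimistic gain is $\tilde g\ge g$.

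(**STEP 3**) *The pairs `go`, `pass` and `exit` are played at least $\ell_t/(C\gamma)$ times.*

Call an episode *spinning* if its policy contains $\texttt{spin}_b$ and it plays a spin pair. There are infinitely many such episodes. Call the spin plays of other episodes *forced*.

A forced play moves to $b$ with probability $1/2$, in which case its episode contains a play of `exit`. By (6) and Lemma 7, at most $4N_{\tt exit}(t)+O(1)$ forced plays occur before $t$.

Cut time at the starts of spinning episodes. Let $[\theta,t)$ be one piece, or an initial part of one, and let $n$ be its number of spin plays. All but at most two of these are forced.

Suppose that the piece contains a play of `loop`. Then it also contains a play of `exit`, and $s=s(t)\ge\theta$. By Step 2, the optimistic spin parameters of time $\theta$ are supported on $\{a,b\}$ and have gain at least $g$. By the upper bound in (3), they are plausible for the data of time $s$ at level $\ell_\theta+C\gamma n$. If this level were below $\ell_s-\gamma$, then (G1) would contradict (9). Hence
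$$\ell_t-\ell_\theta\le C\gamma(n+1).$$

The pieces without `loop` consist of unsettled steps. By Lemma 5, the sum of $1/t$ over unsettled times is finite, so these pieces increase $\ell$ by $O(1)$ in total. Summing over all pieces gives $\ell_t\le C\gamma N_{\tt exit}(t)+O(1)$. The counts of `go` and `pass` differ from $N_{\tt exit}$ by at most one.

(**STEP 4**) *The following implications hold.*

- *(A) If $\pi_k$ contains `go` and `wait`, then $V(t_k)\le\ell_{t_k}$ and $N_{\tt wait}(t_k)\le7\ell_{t_k}$.*
- *(B) If $\pi_k$ contains `pass` and `exit`, then it contains `loop`, and $N_{\tt wait}(t_k)\ge18\ell_{t_k}$.*

By Steps 1 and 3, the plausible parameters of every pair other than `wait` are within $C\sqrt\gamma$ of the truth. Let $\phi(o)=\phi(w)=0$, $\phi(a)=-0.2$ and $\phi(b)=-0.1$. Every pair $z$ issued from a state $y$ satisfies
$$U_z+p'\phi-\phi(y)\le g+C\sqrt\gamma\quad\text{for all plausible }p'.$$
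For `wait`, this uses $\phi(w)=\max\phi$. Averaging under $\tilde p$ gives $\tilde g\le g+C\sqrt\gamma$.

For (A), applying (1) to `pass` and $\texttt{spin}_a$ gives $\tilde h(w)\ge\tilde h(a)+0.19$ and $\tilde h(b)\le\tilde h(a)+0.11$. Also $\tilde h(o)<\max\tilde h$, because $U_{\tt go}<\tilde g$. So $\tilde h$ is maximal at $w$, and the equality at $w$ gives $U_{\tt wait}\ge\tilde g\ge g$. Conclude with $u(7)<0.75$.

For (B), the equalities at $w,a,b$ give
$$\tilde h(o)-\tilde h(w)\ge4\tilde g-2.45-C\sqrt\gamma\ge\tfrac12.$$
Equality for `go` would give $\tilde h(o)<\tilde h(w)$. So the policy contains `loop`, and $\tilde g=g+o(1)$. Applying (1) to `wait` with the phantom to $o$ gives $u(x)+\frac12q(x)\le g+o(1)$. Conclude with $u(18)+\frac12q(18)>0.76$.

(**STEP 5**) *Infinitely many runs of `wait` are long.*

A *run* is a maximal sequence of consecutive plays of `wait`. By (B), no episode can leave $w$ and come back to it. So the first play of a run lies in the same episode as the preceding `go`, and (A) applies at its start.

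A run ends at a time $t'$ when the new policy contains `pass`. Call the run *complete* if $G_{t'}(\ell_{t'})<g$. In that case the policy contains `exit` by Step 2, and (B) applies. A complete run starting at time $t$ therefore has length at least $11\ell_t$. It remains to find infinitely many complete runs.

Let $\lambda_t=\max\{V(t),\ell_t\}\le C\ell_t$. Given a constant $K_1$, call $t$ an *opportunity* if a spin pair is played at time $t$ and
$$G_t(\lambda_t+1)\le g+K_1/\ell_t.$$

*For $K_1$ large, there are infinitely many opportunities.* Infinitely many runs are separated from the previous run by a play of `loop`. Take such a run, starting at $t_1$, and put $s=s(t_1)$. Let $t$ be the last spin play before the last play of `loop` that precedes $t_1$.

There is no play of `wait` between $\min(s,t)$ and $t_1$. So (9) and (A) give $\lambda_t=\ell_s+o(1)$. The spin data at times $s$ and $t$ differ by at most one sample. By (9), (G1) and (G2), $t$ is an opportunity.

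*Each opportunity leads to a complete run with probability bounded below.* At an opportunity $t$, consider the following event:

1. The current play leads to $a$.
2. The next $K_2$ plays have reward $0$ and stay at $a$.
3. The following play leads to $b$.

Its conditional probability is $\frac14(0.15)^{K_2}$. By (G2) and (G3), a large deterministic $K_2$ ensures that $G(\lambda_t+1)<g$, both just before and just after the last of these plays. By (6), that last play starts a new episode.

The quantity $V$ is frozen until the next run. By (8), (9) and Lemma 5, the level therefore stays below $\lambda_t+1$ until that run ends. By Step 2, as long as no further spin sample is taken, every policy computed in the meantime contains `exit`. By (B), any such policy that contains `go` also contains `wait`. So the next play of `go` starts a run, no spin sample is taken before this run ends, and the run is complete.

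Apply Lemma 7 to opportunities spaced at least $K_2+2$ steps apart. The event above occurs infinitely often, so infinitely many runs are complete. ∎
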